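# Exact convergence radii of Jarratt-type methods in Banach spaces under Lipschitz conditions are computable, but their comparison is undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider multipoint methods without memory, with rational coefficients, built from values of $F$, values of $F'$ and inverses of linear combinations of the latter. The exact radius of such a method is the largest convergence radius guaranteed, over all real Banach spaces, by center-Lipschitz and Lipschitz conditions on $F'$ in a given bounded ball. If the method converges for linear equations, we prove that this is the radius of the largest ball from which it never breaks down. For rational constants, one algorithm computes the exact radius of every such method to any accuracy, although not at a practical cost. In contrast, no algorithm decides whether one method has a smaller exact radius than another. This holds even when the two Lipschitz constants coincide and each iteration uses one value of $F$ and three values of $F'$.

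**Key words:** Jarratt-type method, Banach space, radius of convergence, computability, Hilbert's tenth problem.

**2020 Mathematics Subject Classification:** 65J15, 47J25, 03D35, 03D78.

## 1. Introduction

This paper asks whether the convergence balls of iterative methods for
$$F(x)=0$$
can be determined and compared exactly. Here $F:\Omega\subset\mathcal B_1\to\mathcal B_2$ is a continuously differentiable operator between real Banach spaces.

Argyros, George and Argyros [1] studied, under common hypotheses on $F'$, the methods
$$\begin{aligned}
y_n&=x_n-\tfrac12F'(x_n)^{-1}F(x_n),\qquad z_n=x_n-\tfrac23F'(x_n)^{-1}F(x_n),\\
x_{n+1}&=y_n+(F'(x_n)-3F'(z_n))^{-1}(F(x_n)+2F(z_n)),
\end{aligned}\tag{1}$$
and
$$\begin{aligned}
y_n&=x_n-\tfrac23F'(x_n)^{-1}F(x_n),\\
z_n&=x_n-\tfrac12(3F'(y_n)-F'(x_n))^{-1}(3F'(y_n)+F'(x_n))F'(x_n)^{-1}F(x_n),\\
x_{n+1}&=z_n-2(3F'(y_n)-F'(x_n))^{-1}F(z_n).
\end{aligned}\tag{2}$$

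The radii in [1], as in related work [2], [7], come from estimates made separately for each method. They are lower bounds for the largest radius that the hypotheses guarantee. Comparing two lower bounds does not show which method has the larger ball.

The exact radius is known in special cases, notably for Newton's method [6], [11], [16]. Its definition involves all Banach spaces, all admissible operators and infinitely many iterations, so it is not evident that it can be computed in general. Performance estimation [5], [15] computes the worst-case errors of finitely many steps of first-order optimization methods in Euclidean spaces. It has been extended to second-order methods in one variable [12]. Sharp bounds over all normed spaces are known for averaged nonexpansive iterations [3]. We know of no general result of this kind for Newton-type methods.

We treat all methods formed from the operations in (1) and (2), with any number of substeps and rational coefficients. Under Lipschitz conditions on a ball of finite radius $\gamma$, we prove the following.

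* If a method converges for linear equations, it converges on every ball on which it is well defined for all admissible operators. If it solves linear equations in one step, then $\|x_n-x_*\|\le\gamma(\|x_0-x_*\|/R)^{2^n}$ throughout the ball of exact radius $R$ (Theorem 1).
* For rational constants, $R$ is computable from the formula of the method (Theorem 2).
* Consequently, a strict inequality between two exact radii can always be certified. Whether such an inequality holds is nevertheless undecidable (Theorem 3).

All three statements concern the worst case over all real Banach spaces. We make no claim for Hilbert spaces alone or for a fixed dimension.

The theorems are proved in Sections 2, 3 and 4. Section 5 gives examples.

## 2. Ball convergence

Fix $0<L_0\le L$ and $0<\gamma<\infty$. The conditions (A) are:

**(a1)** $F$ is continuously differentiable on the open ball $\Omega$ with center $x_*$ and radius $\gamma$, $F(x_*)=0$, and $F'(x_*)$ is invertible.

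**(a2)** $\|F'(x_*)^{-1}(F'(x)-F'(x_*))\|\le L_0\|x-x_*\|$ for $x\in\Omega$.

**(a3)** $\|F'(x_*)^{-1}(F'(x)-F'(y))\|\le L\|x-y\|$ for $x,y\in\Omega$.

For $\gamma\le1/L_0$ these are the derivative conditions of [1] with $\varphi_0(t)=L_0t$, $\varphi(t)=Lt$ and $\varphi_1=1+\varphi_0$.

A *method* is a finite list of instructions. Starting from the point $x_n$, they produce points, increments (in $\mathcal B_1$) and residuals (in $\mathcal B_2$). An instruction does one of the following.

**(m1)** It forms a rational linear combination of increments, or of residuals, or adds an increment to a point.

**(m2)** It forms the residual $F(y)$ from a point $y$.

**(m3)** It forms the residual $F'(y)u$ from a point $y$ and an increment $u$.

**(m4)** It forms the increment $\big(\sum_ja_jF'(y_j)\big)^{-1}w$ from points $y_j$ and a residual $w$. The $a_j$ are rational and $\sum_j a_j=1$.

The last instruction produces the point $x_{n+1}$. The normalization in (m4) loses nothing: a nonzero sum can be divided out, and a zero sum makes the method undefined for linear equations.

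The *nodes* are the iterates and the points where $F$ or $F'$ is evaluated. The method *breaks down* if a node lies outside $\Omega$ or an operator in (m4) is not invertible. We define two radii.

(i) $R_n$ is the largest $t\in[0,\gamma]$ such that there is no breakdown in the first $n$ iterations, for any $F$ satisfying (A) and any $x_0$ with $\|x_0-x_*\|<t$.

(ii) The *exact radius* $R=R(M)$ of the method $M$ is the largest $t\in[0,\gamma]$ such that, for all such $F$ and $x_0$, there is never a breakdown and $x_n\to x_*$.

Clearly $R\le R_{n+1}\le R_n$.

Methods commute with translations and are unchanged when $F$ is replaced by $F'(x_*)^{-1}F$. We may therefore take $x_*=0$, $\mathcal B_1=\mathcal B_2=X$ and $F=I+H$, where
$$H(0)=0,\qquad\|H'(x)\|\le L_0\|x\|,\qquad\|H'(x)-H'(y)\|\le L\|x-y\|\tag{3}$$
on the ball of radius $\gamma$. We call $(X,H)$ a *problem*. Multiplying the norm by $\lambda\ge1$, and restricting $H$ to the new ball of radius $\gamma$, gives another problem. We call this *rescaling by $\lambda$*.

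Instruction (m4) now reads $u=(I+B)^{-1}w$, where
$$B=\sum_ja_jH'(y_j).\tag{4}$$
Let $v=(v_1,\dots,v_s)$ list the vectors of one iteration, from the input $v_1=x$ to the output $v_s$. Writing (m4) as $u=w-Bu$ and substituting successively, we obtain
$$v=\Theta x+\Phi(v),\qquad\Theta=(\theta_1,\dots,\theta_s)\in\mathbb Q^s.\tag{5}$$
Each $\Phi_i(v)$ is a linear combination of terms $H(v_j)$ and $H'(v_j)v_l$, where $v_j$ is a node. All coefficients depend only on the method.

We call $\theta=\theta_s$ the *multiplier*. For a linear equation, $x_{n+1}=\theta x_n$. Hence $R=0$ if $|\theta|\ge1$, and $\theta=0$ for every method of order greater than one.

For $0<\kappa<1$, we test each node $y$ when it is produced, and each operator (4) before it is used:
$$\|y\|\le(1-\kappa)\gamma,\qquad\|u+\tau Bu\|\ge\kappa\|u\|\quad(u\in X,\ 0\le\tau\le1).\tag{6}$$
A run of $n$ iterations is *$\kappa$-safe* if it passes all these tests. By the method of continuity in $\tau$, the second test implies that $I+B$ is invertible. Thus a $\kappa$-safe run does not break down. Its vectors have a computable bound depending only on the method, $L$, $\gamma$ and $\kappa$.

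Throughout, assertions of computability refer to rational data.

**Lemma 1.** *If $\lambda>1$ and $\lambda\|x_0\|<R_n$, then the first $n$ iterations are $\kappa$-safe for $\kappa=(\lambda-1)/(\lambda+1)$.*

**Proof.** The problem rescaled by $\lambda$ has no breakdown. So all nodes have norm less than $\gamma/\lambda\le(1-\kappa)\gamma$.

Suppose that $\|u\|=1$ and $e=u+\tau Bu$ has norm less than $\kappa$. Then $\|\tau Bu\|>1-\kappa$. Choose a functional $\ell$ with $\ell(\tau Bu)=1$ and $\|\ell\|\le1/(1-\kappa)$, and put $Tx=\tau(x-\ell(x)e)$. Then
$$TBu=-u,\qquad\|T\|+\|I-T\|\le1+\frac{2\kappa}{1-\kappa}=\lambda.$$
Consequently,
$$\widetilde H(x,x')=\big(H(x),\,(I-T)H(x)+TH(x')\big)$$
satisfies (3) on $X\times X$ with the norm $\lambda\max\{\|x\|,\|x'\|\}$.

The run from $(x_0,x_0)$ has no breakdown in $n$ iterations. Since its linear systems have unique solutions, it consists of two copies of the original run. But the operator corresponding to $I+B$ sends $(0,u)$ to $(0,u+TBu)=0$. This is a contradiction. $\square$

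**Theorem 1.** *Let the multiplier satisfy $|\theta|<1$. Then $R=\lim_{n\to\infty}R_n$. More precisely:*

*(i) Given $0<t<t'$, one can compute an $n$ such that $R_n>t'$ implies $R\ge t$.*

*(ii) If $\theta=0$, then for every $n\ge1$*
$$R_n\left(\frac{R_n}{\gamma}\right)^{1/(2^n-1)}\le R\le R_n.\tag{7}$$
*In this case, under conditions (A), every $x_0$ with $\|x_0-x_*\|<R$ gives*
$$\|x_n-x_*\|\le\gamma\left(\frac{\|x_0-x_*\|}{R}\right)^{2^n}.\tag{8}$$

**Proof.** We construct a problem that passes the iterates along a chain of increasingly magnified copies of $X$.

Let $\lambda>1$, $\lambda\|x_0\|<R_n$ and $k\ge1$. On $X^{k+1}$, with superscripts denoting components, define
$$|y|=\max_{0\le i\le k}\lambda^{2^i}\|y^i\|,\qquad
\widetilde H(y)=\big(H(y^0),H(y^0),H(y^1),\dots,H(y^{k-1})\big).\tag{9}$$
Each weight is the square of the preceding one. Hence, for $i\ge1$,
$$\lambda^{2^i}\|H'(y^{i-1})u^{i-1}\|\le L_0|y|\,|u|$$
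and
$$\lambda^{2^i}\|(H'(y^{i-1})-H'(z^{i-1}))u^{i-1}\|\le L|y-z|\,|u|.$$
Component $0$ of $\widetilde H$ equals component $1$ and has a smaller weight. So (9) is a problem.

Start it at $(x_0,0,\dots,0)$, whose norm is $\lambda\|x_0\|<R_n$. There is no breakdown in $n$ iterations. In particular, the last component of the $n$th iterate satisfies
$$\|x_n^k\|<\gamma\lambda^{-2^k}.\tag{10}$$

Let $v_m^i$ be component $i$ of the list of vectors computed from the $m$th iterate. Component $0$ is the original run, so $x_m^0=x_m$. By (5), for $1\le i\le k$ and $m<n$,
$$v_m^i-v_m^0=\Theta(x_m^i-x_m)+\Phi(v_m^{i-1})-\Phi(v_m^0).\tag{11}$$

*Proof of (ii).* Take $k=n$. We claim that $x_m^i=x_m$ for $i\le m$. This holds for $m=0$. If it holds for $m$, then (11) gives $v_m^i=v_m^0$ successively for $i=1,\dots,m$. Since $\theta=0$, the last row of (11) then gives $x_{m+1}^i=x_{m+1}$ for $i\le m+1$.

Thus (10) bounds $x_n$ itself. For $x_0\ne0$ let $\lambda$ increase to $R_n/\|x_0\|$. We obtain
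$$\|x_n\|\le\gamma(\|x_0\|/R_n)^{2^n}\qquad\text{whenever }\|x_0\|<R_n,\tag{12}$$
the case $x_0=0$ being trivial. This implies (8).

Let $r$ denote the left side of (7). For $\|x_0\|<r$, inequality (12) reads $\|x_n\|\le(\|x_0\|/r)^{2^n-1}\|x_0\|$. Hence there is no breakdown, and $x_{jn}\to0$ as $j\to\infty$. The intermediate iterates tend to zero by (12) for smaller indices. This proves (7).

*Proof of (i).* Put $\lambda=t'/t$ and choose $k$ with $\gamma\lambda^{-2^k}\le t/4$. Suppose that $R_n>t'$ and $\|x_0\|\le t$. The constants below are computable and independent of $n$ and of the problem.

Lemma 1 bounds the vectors in $v_m^0$. By (3), it follows that
$$\|\Phi(v_m^{i-1})-\Phi(v_m^0)\|\le C\|v_m^{i-1}-v_m^0\|,$$
where lists carry the maximum norm. Put $\vartheta=(1+|\theta|)/2$ and $d_m^i=\|x_m^i-x_m\|$. We show by induction on $i$ that $\|v_m^i-v_m^0\|\le C_i\vartheta^m$, starting with $C_0=0$. The last row of (11) gives
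$$d_{m+1}^i\le|\theta|d_m^i+CC_{i-1}\vartheta^m,$$
and therefore
$$d_m^i\le\Big(t+\frac{CC_{i-1}}{\vartheta-|\theta|}\Big)\vartheta^m\qquad(m\le n).$$
Substituting this into (11) completes the induction.

Now fix $n$ so large that this bound for $d_n^k$ is at most $t/4$. By (10), $\|x_n\|\le t/2$ for every problem and every $\|x_0\|\le t$. Apply this after rescaling by $t/\|x_0\|$. It gives $\|x_n\|\le\|x_0\|/2$, and also $\|x_m\|\le\gamma\|x_0\|/t$ for $m\le n$. Hence $R\ge t$.

Finally, (i) and the inequality $R\le R_n$ give $R=\lim R_n$. $\square$

**Remark.**

1. For holomorphic iterations, estimates like (12) follow from the Schwarz lemma. Here $F$ is real and need not be twice differentiable. The freedom to change the space replaces analyticity.
2. Part (ii) extends to conditions with nondecreasing functions $\varphi_0,\varphi$ in place of $L_0t,Lt$. It suffices that, for some $p>0$, both satisfy $\varphi(ct)\le c^p\varphi(t)$ for $0\le c\le1$. One replaces the base $2$ by $1+p$ in (7)–(10) and (12).

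## 3. Computable radius

Theorem 1 reduces the question to finitely many iterations. We next reduce it to finitely many dimensions. Projecting onto the span of a run does not achieve this, since a projection can increase the constants in (3).

A *test problem of size at most $N$* is a problem on $\mathbb R^m$, $m\le N$, with two further properties. Its norm is the maximum of the absolute values of at most $N$ linear forms, and $H$ is a polynomial of degree at most $N$.

The next lemma uses standard smoothing. A similar finite-rank approximation of Lipschitz maps appears in [8].

**Lemma 2.** *Let $(X,H)$ be a problem, let $E\subset X$ be a subspace of dimension at most $m$, and let $\nu>1$ and $\varepsilon>0$. There is a polynomial $Q:E\to X$ which, on $\{x\in E:\|x\|\le\gamma/\nu\}$, satisfies (3) with constants $\nu L_0,\nu L$ and*
$$\|Q(x)-H(x)\|\le\varepsilon,\qquad\|Q'(x)-H'(x)|_E\|\le\varepsilon.$$
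*Its degree has a bound computable from $m,\nu,\varepsilon,L_0,L,\gamma$.*

**Proof.** An Auerbach basis gives a Euclidean norm $|\cdot|_2$ on $E$ within a factor $m$ of $\|\cdot\|$. Let $0<\delta<1$. In this proof, $C$ denotes computable constants depending only on $m,L,\gamma$.

Fix a $C^2$ piecewise polynomial $\chi_0:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-2]$ and $1$ on $[-1,\infty)$. Put $\chi(x)=\chi_0(\delta\log|x|_2)$. Then
$$\|\chi'(x)\|\le C\delta/\|x\|,\qquad\|\chi''(x)\|\le C\delta/\|x\|^2.$$
Since $\|H(x)\|\le L_0\|x\|^2/2$, the product rule shows that $H_1=\chi H|_E$ satisfies (3) with constants $L_0+C\delta$ and $L+C\delta$. It vanishes for $|x|_2\le e^{-2/\delta}$ and equals $H$ for $|x|_2\ge e^{-1/\delta}$. In particular, it is within $C\delta$ of $H|_E$ in the $C^1$ norm.

Extend $H_1$ by zero outside the ball. Convolve it with a fixed $C^3$ piecewise polynomial probability kernel, scaled to have support in $\{\|x\|\le\eta\}$, where
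$$\eta<\min\{\gamma-\gamma/\nu,\ \delta e^{-2/\delta}/(2m)\}.$$
The result $H_2$ vanishes for $\|x\|\le e^{-2/\delta}/(2m)$, and elsewhere $\eta\le\delta\|x\|$. So on the ball of radius $\gamma/\nu$ it again satisfies (3) with constants $L_0+C\delta$ and $L+C\delta$, and it is within $C\delta$ of $H|_E$ in $C^1$. Its derivatives up to order three have computable bounds on all of $E$.

On a cube containing the ball, the Bernstein polynomials of $H_2$ therefore converge to $H_2$ in $C^2$ at a computable rate. The usual scalar estimate applies after composition with any functional of norm one on $X$. Take such a polynomial within $\delta$ of $H_2$ in $C^2$, and subtract its affine Taylor part at $0$ to obtain $Q$.

Then $Q-H_2$ and its derivative vanish at $0$, and $\|(Q-H_2)''\|\le\delta$. A computably small $\delta$ gives all the assertions. $\square$

**Lemma 3.** *Given a method, an integer $n$, numbers $0<t<t'<\gamma$ and $0<\kappa<1/2$, one can compute $N$ with the following property. Suppose that $n$ iterations are $2\kappa$-safe for every test problem of size at most $N$ and every start of norm at most $t'$. Then they are $\kappa$-safe for every problem and every start of norm at most $t$.*

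**Proof.** Write the $n$ iterations as one list of $p$ vectors $v_1=x_0,v_2,\dots,v_p$. Choose a rational $\nu\in(1,4/3]$ with $\nu^3t\le t'$. Put $\varepsilon=1/d$, where the integer $d$ is fixed at the end. Constants $C$ are now computable from the method, $n,\kappa,L,\gamma$. They do not depend on $d$ or on any dimension.

Suppose that a run for $(X,H)$ with $\|x_0\|\le t$ fails a test (6). Let $v_1,\dots,v_j$ be the vectors produced up to the first failure. Their norms are at most $C$. There are two cases:

(a) $v_j$ is a node and $\|v_j\|>(1-\kappa)\gamma$;

(b) the operator $B$ needed for $v_{j+1}$ satisfies $\|u+\tau Bu\|<\kappa$ for some unit vector $u$ and some $\tau\in[0,1]$.

*Construction.* Let $E_0$ be spanned by $v_1,\dots,v_j$, together with $u$ in case (b). Given $E_i$, take $Q_i:E_i\to X$ from Lemma 2. Let $E_{i+1}$ be spanned by $E_i$ and the coefficients of $Q_i$. On $Y=E_0\times\dots\times E_{pd}$, with the maximum norm $\|\cdot\|$, put
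$$\widetilde H(y)=\big(0,Q_0(y^0),\dots,Q_{pd-1}(y^{pd-1})\big).$$
A finite net in the dual unit sphere gives a polyhedral norm with $\nu^2\|y\|\le|y|\le\nu^3\|y\|$. For $|y|<\gamma$ we have
$$|\widetilde H'(y)z|\le\nu^4L_0\|y\|\,\|z\|\le L_0|y|\,|z|,$$
and the Lipschitz condition follows in the same way. So $(Y,\widetilde H)$ with the norm $|\cdot|$ is a test problem. The dimensions, the degrees and the size of the net have a common bound $N$, computable from $d$ and the given data.

By hypothesis, its run $\tilde v_1,\dots,\tilde v_p$ from $(x_0,\dots,x_0)$ is $2\kappa$-safe. In the maximum norm, its nodes $\tilde y$ and operators $\widetilde B$ therefore satisfy
$$\|\tilde y\|\le(1-2\kappa)\gamma,\qquad\|z+\tau\widetilde Bz\|\ge\tfrac32\kappa\|z\|,\tag{13}$$
and its vectors have norm at most $C$.

*The later components reproduce the given run.* We prove by induction on $l\le j$ that
$$\|\tilde v_l^{\,i}-v_l\|\le C\varepsilon\qquad(ld\le i\le pd).\tag{14}$$
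This is clear for $l=1$. For (m1)–(m3), component $i$ of the new vector involves only components $i$ and $i-1$ of earlier vectors. So (14) follows from Lemma 2 and (3).

For (m4), write $(I+B)v_l=w$ and $(I+\widetilde B)\tilde v_l=\tilde w$. We have $(\widetilde Bz)^0=0$ and $(\widetilde Bz)^i=B_iz^{i-1}$, with $\|B_i\|\le C$. By Lemma 2 and the induction hypothesis,
$$\|(B_i-B)|_{E_0}\|\le C\varepsilon\qquad(i>(l-1)d).\tag{15}$$
Let $\omega$ multiply component $i$ by $\omega_i$, where $\omega_i=0$ for $i\le(l-1)d$, $\omega_i=1$ for $i\ge ld$, and $\omega_i$ is affine in between. Since $|\omega_i-\omega_{i-1}|\le\varepsilon$,
$$\|\widetilde B\omega-\omega\widetilde B\|\le C\varepsilon.\tag{16}$$

Put $z=\tilde v_l-(v_l,\dots,v_l)$. For $i>(l-1)d$, the vector
$$((I+\widetilde B)z)^i=(\tilde w^i-w)+(B-B_i)v_l$$
has norm at most $C\varepsilon$. By (16), $\|(I+\widetilde B)\omega z\|\le C\varepsilon$. By (13), $\|\omega z\|\le C\varepsilon$. This proves (14).

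*Contradiction.* In case (a), inequalities (13) and (14) give $\kappa\gamma\le C\varepsilon$.

In case (b), estimates (15) and (16) also hold for $l=j+1\le p$. Take $z=(u,\dots,u)$. Then $\|\omega z\|=1$, and
$$\tfrac32\kappa\le\|(I+\tau\widetilde B)\omega z\|\le\kappa+C\varepsilon.$$

Both conclusions are false for a computably large $d$. This choice of $d$ determines $N$. $\square$

**Theorem 2.** *There is an algorithm which, given a method and positive rational numbers $L_0\le L$, $\gamma$ and $\varepsilon$, returns a rational number within $\varepsilon$ of $R$.*

*Moreover, if $|\theta|<1$ and $R<r\le\gamma$, then the method breaks down for some polynomial system satisfying (A) in a finite-dimensional polyhedral norm, from a start with $\|x_0-x_*\|<r$.*

**Proof.** If $|\theta|\ge1$, return $0$. Otherwise, given rationals $0<t_0<t_4<\gamma$, we show how to find a true statement among "$R\ge t_0$" and "$R\le t_4$". Repeated trisection of $[0,\gamma]$ then approximates $R$.

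Choose rationals $t_0<t_1<t_2<t_3<t_4$. Obtain $n$ from Theorem 1(i) for the pair $t_0,t_1$. Put $2\kappa=(t_4-t_3)/(t_4+t_3)$, and obtain $N$ from Lemma 3 for the pair $t_2,t_3$. Consider the assertion

> (S) For every test problem of size at most $N$ and every start of norm at most $t_3$, the first $n$ iterations are $2\kappa$-safe.

The linear forms, the polynomial and the run are described by finitely many real variables. Conditions (3) and (6) and the instructions are expressed by quantified polynomial equations and inequalities with rational coefficients. Tarski's theorem [14] provides an algorithm that decides every such sentence, and hence (S).

If (S) is true, Lemma 3 gives $R_n\ge t_2>t_1$, so $R\ge t_0$. If (S) is false, Lemma 1 with $\lambda=t_4/t_3$ gives $R_n\le t_4$, so $R\le t_4$.

For the last assertion choose $R<t_0<t_4<r$. Then (S) is false. Apply the proof of Lemma 1 to a test problem that violates it. This gives a breakdown, from a start of norm at most $t_4$, in either the rescaled or the doubled problem. Both are polynomial and have polyhedral norms. $\square$

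The theorems of [1] take the domain radius $\gamma$ equal to the convergence radius. The best radius in that sense is computable too, under a further condition on the nodes. Write $R(\gamma)$ to show the dependence on $\gamma$, and put
$$r_*=\sup\big(\{0\}\cup\{\gamma>0:R(\gamma)=\gamma\}\big).$$

**Corollary.** *Suppose that $|\theta_i|<1$ in (5) for every node $v_i$ other than the input. Then $r_*$ is computable from the method and rational $L_0,L$.*

**Proof.** The first operator inverted is $F'(x_n)$, so the function $x-L_0x^2/2$ shows that $r_*\le1/L_0$. Given $\gamma<\gamma'$, we compute $\delta>0$ such that
$$R(\gamma')>(1-\delta)\gamma'\quad\Longrightarrow\quad R(\gamma)=\gamma.\tag{17}$$

Assume the left side, and put $\lambda=\gamma'/\gamma$. Take a problem on the ball of radius $\gamma$ and a point $x$ in that ball. Multiplying the norm by $\lambda$ gives a problem on the ball of radius $\gamma'$. So one iteration from $x'=(1-\delta)x$ is defined; call its list $v$.

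The doubled problem in Lemma 1 is likewise defined on the ball of radius $\gamma'$. It shows that the operators of this iteration pass the second test in (6) with $\kappa=(\lambda-1)/(\lambda+1)$.

Next use (9) with $k=1$ and the start $(x',\xi)$, where $\lambda^2\|\xi\|=(1-\delta)\gamma'$. For each node it gives $\lambda^2\|\theta_i\xi+\Phi_i(v)\|<\gamma'$. Choosing $\theta_i\xi$ in the direction of $\Phi_i(v)$ and using (5), we obtain
$$\|v_i\|\le\Big(|\theta_i|+\frac{1-|\theta_i|}{\lambda}+\delta\Big)\gamma.$$

For the operators and for all nodes other than the input, these margins stay positive as $\delta\to0$. So for a computably small $\delta$, replacing $x'$ by $x$ changes each successive vector and operator by at most $C\delta$ and causes no breakdown. Hence $R_n(\gamma)=\gamma$ for all $n$, and Theorem 1 gives (17).

The same argument shows that $R(\gamma')=\gamma'$ implies $R(\gamma)=\gamma$ for all real $\gamma<\gamma'$. By Theorem 2 we can certify either $R(\gamma')>(1-\delta)\gamma'$ or $R(\gamma')<\gamma'$. These give $r_*\ge\gamma$ and $r_*\le\gamma'$, respectively. Trisection completes the proof. $\square$

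## 4. Ball comparison

If two exact radii differ, Theorem 2 eventually shows which is larger. We now prove that the remaining case, a tie, cannot be recognized.

We use the negative solution of Hilbert's tenth problem [4], [10]: no algorithm decides whether a polynomial with integer coefficients has a zero in nonnegative integers. Encoding polynomials in the coefficients of rational series is classical [13]. The idea that an $\ell^1$ norm can conceal an undecidable question about signs appears in [9], for hidden Markov models.

**Theorem 3.** *Let $L_0=L=\gamma=1$. Consider the methods with multiplier zero that use one value of $F$ and three values of $F'$ per iteration. One of them, $M_*$, has $R(M_*)=1/4$. No algorithm decides, for a given method $M$ of this class, whether $R(M)<R(M_*)$.*

**Proof.** *The method.* Given the iterate $x$, put $A=F'(x)^{-1}$ and
$$u=AF(x),\qquad y=x-u,\qquad D=A(F'(y)-F'(x)),$$
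$$q=Du,\qquad z=x-q,\qquad S=A(F'(z)-F'(x)),$$
$$Z=(I-D)^{-1}=(2F'(x)-F'(y))^{-1}F'(x).$$

Let $P\in\mathbb Z[m_1,\dots,m_k]$ with $k\ge1$. Compute the finite expansion
$$c(m):=2P(m)^2-1=\sum_{j_1,\dots,j_k\ge1}b_j\prod_{i=1}^k\binom{m_i+j_i-1}{j_i-1},\qquad b_j\in\mathbb Q.$$
The method $M_P$ sends $x$ to
$$x_+=y+q+aV,\qquad V=\sum_jb_j\,SZ^{j_k}S\cdots SZ^{j_1}Sq,\tag{18}$$
with a rational number $a$ chosen below. It belongs to the stated class. If $\|D\|<1$, the Neumann series gives
$$V=\sum_{m_1,\dots,m_k\ge0}c(m)W_m,\qquad W_m=SD^{m_k}S\cdots SD^{m_1}Sq.\tag{19}$$
Each product contains $k+1$ factors $S$.

Hats will denote the values for the scalar function $f(x)=x-x^2/2$ at $x=t\in[0,1/4]$:
$$\hat y=-\frac{t^2}{2(1-t)},\quad\hat u=t+|\hat y|,\quad\hat D=\frac{\hat u}{1-t},\quad\hat q=\hat D\hat u,\quad\hat S=\frac{\hat q}{1-t}.$$
At $t=1/4$ we have $\hat y=-1/24$, $\hat D=7/18$ and $\hat q=49/432$. The number $\hat V(1/4)$ is rational and can be computed from (18).

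If $P$ has no zero, then $c(m)\ge1$ for all $m$, so $\hat V(1/4)>0$. Thus, if $\hat V(1/4)\le0$, we already know that $P$ has a zero. Otherwise put
$$a=\frac{77}{432\,\hat V(1/4)}>0.$$
This makes $1/4$ a fixed point of the scalar iteration, so $R(M_P)\le1/4$. We show that equality holds exactly when $P$ has no zero. The theorem then follows, with $M_*$ given by $P=1$.

*Suppose that $P$ has no zero.* Take any problem and $\|x\|=t\le1/4$. Then $\|A\|\le1/(1-t)$ and $y=A(H'(x)x-H(x))$. From (3) we get, in turn,
$$\|y\|\le|\hat y|,\quad\|u\|\le\hat u,\quad\|D\|\le\hat D<1,\quad\|q\|\le\hat q,\quad\|S\|\le\hat S.$$
In particular, $y$ and $z$ lie in the unit ball. The identity
$$y+q=A\big(H'(x)y-H(x)+H'(y)u\big)$$
gives
$$\|y+q\|\le\frac{t|\hat y|+t^2/2+|\hat y|\hat u}{1-t}=\hat y+\hat q.$$
All $c(m)$ are positive, so $\|x_+\|\le\hat x_+(t)$. These formulas also show that $\hat x_+(t)/t^2$ is nondecreasing. Hence $\|x_+\|\le4\|x\|^2$, and $R(M_P)=1/4$.

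*Suppose that $P(m)=0$.* Let $X$ be the $\ell^1$ space over finite unordered rooted binary trees. Write $\bullet$ for the single leaf, and $UU'$ for the tree whose root has the branches $U$ and $U'$. This product extends to a commutative bilinear map of norm one on $X$. Therefore
$$F(x)=x-\tfrac12xx$$
satisfies (A).

Start at $x_0=t\bullet$ with $0<t\le1/4$, and write $\Lambda_w$ for multiplication by $w$. Put $\alpha=\bullet\bullet$ and $\beta=\alpha\alpha$. Then
$$A=\sum_{i\ge0}t^i\Lambda_\bullet^i,\quad u=t\bullet+\tfrac12t^2A\alpha,\quad D=A\Lambda_u,\quad q=A(uu),\quad S=A\Lambda_q.$$
The vectors $u$, $q$ and all $W_{m'}$ have nonnegative coefficients.

By a subtree we mean a vertex together with all its descendants. The support of $u$ consists of the *combs* $\Lambda_\bullet^i\bullet$, which contain no subtree $\beta$. The vector $y$ is also supported on combs. The support of $q$ contains $\beta$, and each of its trees has at least two leaves and at most one subtree $\beta$.

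A tree $U$ in the support of $W_{m'}$ is built by multiplying factors on one at a time. There are $k+2$ *main* factors, taken from the support of $q$, and the first two factors are main. Between main factors $i+1$ and $i+2$ come $m'_i$ combs and any number of additional factors $\bullet$. Only factors $\bullet$ follow the last main factor.

A partial product of two or more factors can equal $\beta$ only if it consists of the first two factors and both are $\alpha$. Thus $U$ contains at most $k+2$ copies of $\beta$. Equality requires one copy in each main factor.

Let $T'$ be the tree in the support of $W_m$ for which every main factor is $\beta$, every comb is $\alpha$, and there are no additional factors. Put $T=\bullet T'$. This tree also lies in the support of $W_m$.

We claim that if a tree $U$ in the support of $W_{m'}$ contains $T$, then $m'=m$. Such a tree has exactly $k+2$ copies of $\beta$, all within $T'$. The smallest subtree containing them all is $T'$. It is also the partial product ending with the last main factor of $U$.

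Remove factors from the root of this subtree until only the first two remain. At each stage, the remaining partial product is the unique branch with at least two copies of $\beta$. So the removed factors agree with those of $T'$. In particular, between main factors $i+1$ and $i+2$ there are exactly $m_i$ factors, all equal to $\alpha$. Hence $m'_i=m_i$, which proves the claim.

Define functionals of norm one by
$$\sigma_0(U)=1,\qquad\sigma(U)=(-1)^{\text{number of subtrees of }U\text{ equal to }T}.$$
They agree on $y$, on $q$ and on every $W_{m'}$ with $m'\ne m$, whereas $\sigma(W_m)<\sigma_0(W_m)$. Also, $c(m)=-1$ and $\sigma_0$ is multiplicative. By (18) and (19),
$$\sigma(x_1)>\sigma_0(x_1)=\hat x_+(t).$$
Thus $\sigma(x_1)$ exceeds $1/4$ at $t=1/4$. It is continuous in $t$ and tends to $0$ with $t$. Fix $t<1/4$ such that $\sigma(x_1)=1/4$.

Let $X'$ be the subspace of vectors whose coefficient at $\bullet$ is zero. It contains $x_1$ and all products. By (5), it contains all subsequent vectors of the run. The functional $\sigma$ is multiplicative on $X'$, because $T=\bullet T'$ is not a product of two trees different from $\bullet$.

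Hence $\sigma$ maps each later iteration to the scalar iteration at its fixed point $1/4$. Either the method breaks down, or $\sigma(x_n)=1/4$ for all $n\ge1$. In both cases $R(M_P)\le t<1/4$. $\square$

**Remark.**

1. If ZFC is consistent, there is a polynomial $P$ without zeros for which this fact is not provable in ZFC [4]. The method $M_P$ then converges on the open ball of radius $1/4$ under (A), but this convergence theorem is not provable in ZFC.
2. The bound $N$ in Lemma 3 is enormous. Theorem 2 establishes computability and is not proposed as a practical procedure.

## 5. Numerical Example

Take $L_0=L=\gamma=1$ and Newton's method. The estimate
$$\|x_{n+1}\|\le\frac{\|x_n\|^2}{2(1-\|x_n\|)}$$
is an equality at every step for $F(x)=x-x|x|/2$ on $\mathbb R$. Hence $R_0=1$ and $R_{n+1}=\sqrt{R_n^2+2R_n}-R_n$. Inequality (7) gives the following enclosures, rounded outward.

| $n$ | lower bound for $R$ | upper bound $R_n$ |
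|---|---|---|
| 1 | 0.535 | 0.733 |
| 2 | 0.600 | 0.683 |
| 3 | 0.633 | 0.671 |
| 4 | 0.649 | 0.668 |

They converge to the classical value $2/3$ [11], [16]. Here $R_n>R$ for every $n$, so the limit in Theorem 1 is needed.

For method (2), the nodes $y_n,z_n,x_{n+1}$ have the coefficients $\theta_i=1/3,\,0,\,0$. Thus (7) and (8) apply to it.

For method (1), as printed in [1], the nodes $z_n,x_{n+1}$ have the coefficients $1/3,\,-1/3$. In this form it converges only linearly, even for $F(x)=x$, and it is covered by Theorem 1(i).

Both methods satisfy the hypothesis of the Corollary. For rational constants, their exact radii $R(\gamma)$ and $r_*$ are therefore computable.
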